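# The computational price of minimax portfolios: linear tilts, random envelopes, and exponential lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online portfolio selection asks how to invest in $m$ assets over $T$ rounds and earn nearly as much as the best constantly rebalanced portfolio. The minimax regret $R^\star$ has been known exactly since the work of Ordentlich and Cover, but their strategy takes time of order $T^{m-1}$. Cover's uniform mixture can be run in polynomial time, at the price of roughly doubling the regret. We view the minimax strategy as a tilt of Cover's by a convex reward, and adapt the envelope-and-rejection method that Moitra, Risteski and Rohatgi [MRR26b] introduced for diffusion alignment. This gives a randomized strategy with regret at most $R^\star+\epsilon$ and running time $2^{m+O(\sqrt m)}\,\mathrm{poly}(T,1/\epsilon)$. The base $2$ is optimal for envelopes built from linear tilts. Conversely, if sparse noisy linear equations over prime fields are exponentially hard, then even regret $1.03R^\star$ requires time $2^{\Omega(m)}$. Under this assumption, the cost of minimax investment is therefore $2^{\Theta(m)}$, up to polynomial factors in the horizon.

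## 1 Introduction

Universal portfolios [Cov91] are a basic model of online learning with unbounded losses. In round $t$, an investor chooses a portfolio $p_t$ in the simplex $\Delta_m$. The market then reveals a nonzero return vector $x_t\in\mathbb R^m_{\ge0}$, and the investor's wealth is multiplied by $\langle p_t,x_t\rangle$. The same game describes sequential prediction under logarithmic loss against all mixtures of $m$ models. Performance is measured by the regret
$$
\mathrm{Reg}_T:=\max_{b\in\Delta_m}\sum_{t=1}^T\log\langle b,x_t\rangle-\sum_{t=1}^T\log\langle p_t,x_t\rangle .
$$

Without computational constraints, the game is solved. Its value $R^\star\approx\frac{m-1}2\log(T/m)$ is attained by an explicit strategy [OC98], and the Bayesian mixture with the Dirichlet$(1/2)$ prior has the same leading term [CO96]. Exact implementations of both maintain a table with of order $T^{m-1}$ entries.

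Kalai and Vempala [KV02] implemented the mixture with the *uniform* prior in polynomial time. Its regret is about $(m-1)\log(T/m)$. Since regret is the logarithm of a wealth ratio, this factor of two squares the guaranteed ratio. Their method needs a log-concave prior, which Dirichlet$(1/2)$ is not. It has remained open how much computation the optimal guarantee requires.

We answer this question by treating Cover's portfolio as a base model and the minimax strategy as a reward-tilted version of it.

- **Minimax regret using linear tilts:** Our main result (Theorem 3.1) is a strategy that runs in time
$$2^{m+O(\sqrt m)}\,\mathrm{poly}(T,1/\epsilon)$$
and, on every market, earns with high probability at least $e^{-\epsilon}$ times the wealth of the minimax strategy. The same holds for the Dirichlet$(1/2)$ mixture.

  We start from the method of [MRR26b]: bound a convex reward from above by a log-sum-exp function, sample the resulting mixture of linear tilts, and correct by rejection. Their envelope is accurate at every point, and here it would have $T^{\Theta(m)}$ terms. We use a much smaller envelope, which may overshoot enormously at individual points but has small *total mass*. Adding an $\epsilon$ multiple of it to the target costs only $\epsilon$ in regret, and bounds the acceptance probability from below on every market. A random choice of $2^{m+O(\sqrt m)}\mathrm{poly}(T)$ tilts gives such an envelope, and no smaller base is possible (Proposition 3.1).

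- **An exponential lower bound using sparse noisy equations:** Suppose that noisy three-variable linear equations over prime fields are exponentially hard to distinguish from random ones. Then every strategy with running time $2^{o(m)}$ suffers regret at least $1.03R^\star$ on some market with $T\le m^2$ (Theorem 4.1).

In particular, regret $R^\star+\epsilon$ is attainable in time polynomial in $T$ whenever $m=O(\log T)$. Under the hardness assumption, no strategy attains it in time $2^{o(m)}\mathrm{poly}(T)$ in general.

### 1.1 Related work

A long line of work seeks fast strategies with logarithmic regret [LWZ18, EHKK20, MR22, ZAK22]. Jézéquel, Ostrovskii and Gaillard [JOG22] obtain regret $30(m-1)\log(T+16m)$ in polynomial time, and [Onl26] obtains $O(m\log T)$ with a cost per round independent of $T$. These results concern the order of the regret, whereas we ask for its exact value.

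For the optimal leading constant, the published methods we know are exact recursions [CO96, OC98] and sampling from the prior [BK99]. Both take time $(T/m)^{\Omega(m)}$. One can also cut the simplex into dyadic boxes and apply log-concave sampling in each, but this still costs $(\log T)^{\Theta(m)}$. For plain sequence prediction, Xie and Barron [XB00] approach the minimax value by adding mass near the boundary to the Dirichlet$(1/2)$ prior. Barron, Roos and Watanabe [BRW14] write the minimax predictor as a signed mixture with one component per count vector.

Our technique comes from Moitra, Risteski and Rohatgi. They identify linear tilts as a tractable primitive for diffusion models [MRR26a] and reduce convex low-dimensional rewards to it [MRR26b]. In our setting the primitive is supplied by the idea of [KV02].

We also use several classical ideas. Mixing the proposal into the target reverses defensive importance sampling [Hes95]. The envelope is a random code in the sense of rate-distortion theory [Sha59], and its rate $\log2$ is related to one-sided coding of an exponential source [Ver96]. We avoid evaluating the envelope by the trial-counting device of Karp, Luby and Madras [KLM89]. The lower bound rests on the principle that a good compressor distinguishes pseudorandom data from random data [Yao82].

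## 2 Preliminaries

### 2.1 General preliminaries

**Basic notation.** Throughout, $T\ge m\ge2$, the horizon is known, and logarithms are natural. The investor's wealth is $S_t:=\prod_{s\le t}\langle p_s,x_s\rangle$. Running times count operations on real numbers, evaluations of elementary functions, and draws from standard one-dimensional distributions. Let
$$\mathcal K:=\Big\{k\in\mathbb Z_{\ge0}^m:\ \sum_ik_i=T\Big\},\qquad \binom Tk:=\frac{T!}{\prod_ik_i!}.$$
For $j\in[m]^T$, the vector $k(j)\in\mathcal K$ counts the occurrences of each asset in $j$. A *count measure* is a positive function on $\mathcal K$.

**Definition 2.1 (Strategy of a count measure).** For a count measure $\nu$, define
$$
V_t(\nu):=\sum_{j\in[m]^T}\nu(k(j))\,X_t(j),\qquad X_t(j):=\binom T{k(j)}^{-1}\prod_{s\le t}x_{s,j_s}.
$$
Let $\pi_t^\nu(j):=\nu(k(j))X_{t-1}(j)/V_{t-1}(\nu)$. In round $t$, the *strategy of $\nu$* plays the law of $j_t$ under $j\sim\pi^\nu_t$.

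This strategy gains a factor $V_t(\nu)/V_{t-1}(\nu)$ in round $t$. Its wealth is therefore $V_t(\nu)/V_0(\nu)$, where $V_0(\nu)$ is the total mass of $\nu$.

**Three classical strategies.** Cover's portfolio is the strategy of the uniform count measure. With the convention $0^0=1$, set
$$w(l):=\frac{l^le^{-l}}{l!},\qquad \gamma(l):=\binom{2l}{l}4^{-l}.$$
The Dirichlet$(1/2)$ portfolio is the strategy of the probability measure $\nu^{\mathrm D}(k)\propto\prod_i\gamma(k_i)$. The minimax portfolio is the strategy of the probability measure $\nu^\star(k)\propto\prod_iw(k_i)$.

**Lemma 2.1 (Minimax regret, [OC98]).** *The strategy of $\nu^\star$ has regret at most*
$$R^\star:=\log\sum_{k\in\mathcal K}\binom Tk\prod_i\Big(\frac{k_i}T\Big)^{k_i}=\log\frac{\sum_{k\in\mathcal K}\prod_iw(k_i)}{w(T)}$$
*on every market, and no strategy guarantees less.*

### 2.2 Linear tilts of Cover's portfolio

The sequence $\log w(l)$ is convex. Thus $\nu^\star$ tilts the uniform count measure by the convex reward $\sum_i\log w(k_i)$. Linear rewards give the measures that we can handle directly.

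**Definition 2.2 (Linear tilt).** A *linear tilt* is a count measure of mass at most one that is proportional to $e^{-\langle\lambda,k\rangle}$ for some $\lambda\in\mathbb R^m$. For $\lambda\in(0,\infty)^m$ we use the normalization
$$\varphi_\lambda(k):=\prod_{i=1}^m\lambda_ie^{-\lambda_i\bar k_i},\qquad \bar k_i:=k_i+\tfrac12 .$$

The mass of $\varphi_\lambda$ is at most $\prod_i\lambda_i/(2\sinh(\lambda_i/2))\le1$. The next lemma is a version of the result of [KV02]. We prove it in Appendix A.

**Lemma 2.2 (Linear-tilt primitive).** *Given $\lambda$, the returns $x_1,\dots,x_{t-1}$, and $\zeta,\delta\in(0,1)$, we can perform the following tasks.*

1. ***Sampling.*** *Sample within total variation distance $\zeta$ of $\pi_t^{\varphi_\lambda}$, in time $\mathrm{poly}(T,\log(1/\zeta))$.*
2. ***Normalizer estimation.*** *Estimate $V_{t-1}(\varphi_\lambda)$ within a factor $1\pm\zeta$ with probability $1-\delta$, in time $\mathrm{poly}(T,1/\zeta,\log(1/\delta))$.*

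## 3 Minimax regret via linear tilts

In this section we attain the minimax regret using only the primitive of Lemma 2.2.

**Theorem 3.1 (Minimax regret in single-exponential time).** *Let $\nu\in\{\nu^\star,\nu^{\mathrm D}\}$ and $\epsilon,\delta\in(0,1)$. Algorithm 1 runs in total time*
$$2^{m+O(\sqrt m)}\,\mathrm{poly}\big(T,\epsilon^{-1},\log(1/\delta)\big).$$
*Against any market, possibly adaptive, with probability at least $1-\delta$ its wealth satisfies $S_t\ge e^{-2\epsilon}V_t(\nu)$ for all $t\le T$. In particular, for $\nu=\nu^\star$,*
$$\mathrm{Reg}_T\le R^\star+2\epsilon .$$

We describe the ingredients here and give the complete proof in Appendix B. Define
$$\theta:=\frac m{2T+m},\qquad h(y):=2\sqrt{\frac{\theta}{\pi y}}\,e^{-\theta y}.$$
The first step bounds the target by a product.

**Lemma 3.1 (Product bound).** *For $\nu\in\{\nu^\star,\nu^{\mathrm D}\}$ and $k\in\mathcal K$, we have $\nu(k)\le4T\prod_ih(\bar k_i)$.*

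Next, each power $h^\beta$ is a Laplace transform, with a mixing measure of mass at most $2$.

**Lemma 3.2 (Laplace representation of powers).** *For $\beta\in(0,1]$, let $Q_\beta$ be the law of $\theta/Y$, where $Y\sim\mathrm{Beta}(\beta/2,\beta/2)$. There is a constant $c_\beta\ge1/2$ such that, for all $y>0$,*
$$\mathbb E_{\lambda\sim Q_\beta}\big[(\lambda e^{-\lambda y})^\beta\big]=c_\beta\,h(y)^\beta .$$

Different count vectors are covered using different exponents $\beta$, so we draw tilts for a grid of exponents. Set
$$
J:=11T,\qquad \alpha:=2^{-m-1}e^{-10\sqrt m-1},\qquad K_0:=\Big\lceil\frac8\alpha\log\frac{3|\mathcal K|}\delta\Big\rceil,\qquad K:=JK_0,\qquad \Lambda:=\frac{8TJ}\alpha .
$$

**Lemma 3.3 (Random envelope).** *For each $\beta\in\{1/J,2/J,\dots,1\}$, draw $K_0$ independent vectors $\lambda\sim Q_\beta^{\otimes m}$. Let $\varphi_1,\dots,\varphi_K$ be the resulting tilts, and let $\rho_a(k):=\min\{1,\varphi_a(k)/\nu(k)\}$. With probability at least $1-\delta/3$,*
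$$\bar\rho(k):=\frac1K\sum_{a=1}^K\rho_a(k)\ge\frac1\Lambda\qquad\text{for all }k\in\mathcal K. \tag{1}$$
*In particular, $G:=\frac1K\sum_a\varphi_a$ satisfies $\nu\le\Lambda G$.*

Thus $\log(\Lambda G)$ is a log-sum-exp upper envelope for $\log\nu$. We have no comparable lower bound on $\nu/G$, and the market can steer the posterior to counts where this ratio is tiny. We therefore follow the strategy of
$$\tilde\nu:=\nu+\epsilon G,\qquad\text{which satisfies}\qquad \epsilon G\le\tilde\nu\le(\Lambda+1)G .$$

---

**Algorithm 1** (EnvelopePortfolio)

1. Draw $\varphi_1,\dots,\varphi_K$ as in Lemma 3.3. Set
$$\zeta:=\frac{\epsilon}{6mT},\quad H:=\Big\lceil\Lambda\log\frac1\zeta\Big\rceil,\quad B:=\Big\lceil\frac{1+H}\epsilon\log\frac1\zeta\Big\rceil,\quad n:=\Big\lceil\frac1{\zeta^{2}}\log\frac{3mT}\delta\Big\rceil .$$
2. For $t=1,\dots,T$:
   1. For each $a$, compute an estimate $\hat Z_a$ of $Z_a:=V_{t-1}(\varphi_a)$ with relative error $\zeta$ and failure probability $\delta/(3KT)$.
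   2. Call Draw $n$ times. Let $\hat p_t$ be the empirical law of the $t$-th entries of the outputs.
   3. Play $p_t:=(\hat p_t+6\zeta\mathbf 1)/(1+6m\zeta)$.

**Draw.** Repeat the following trial until it accepts. If the accumulated cost reaches $B$ without an acceptance, return an arbitrary sequence.

1. Draw $a$ with probability proportional to $\hat Z_a$. Draw $j\sim\pi_t^{\varphi_a}$ to total variation error $\zeta/B$, and let $k:=k(j)$.
2. Set $D:=0$. With probability $\min\{1,\nu(k)/\varphi_a(k)\}$, make *probes* until one succeeds or $H$ have been made, and let $D$ be their number. A probe picks $a'\in[K]$ uniformly and succeeds with probability $\rho_{a'}(k)$.
3. Charge cost $1+D$. Accept and return $j$ with probability $(\epsilon+D)/(1+H)$.

---

Plain rejection sampling would evaluate the $K$-term sum $G(k)$ in each of about $\Lambda/\epsilon$ trials, for a total of roughly $4^m$ steps. The probes make the cost of a trial at most proportional to its chance of acceptance.

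**Lemma 3.4 (Correction step).** *Suppose that (1) holds and that $\hat Z_a\in[(1-\zeta)Z_a,(1+\zeta)Z_a]$ for all $a$. Then the output of Draw is within total variation distance $5\zeta$ of $\pi_t^{\tilde\nu}$.*

**Proof overview for Theorem 3.1.** The measure $\tilde\nu$ dominates $\nu$ and has mass at most $1+\epsilon$. Its strategy therefore earns at least $V_t(\nu)/(1+\epsilon)$. Lemma 3.4 lets us estimate its portfolios to additive error $6\zeta$. Mixing in the uniform portfolio turns this into a multiplicative guarantee in every coordinate.

**Remark 3.2 (Where the base 2 comes from).** The following intuition is not used in the proofs. Write $k_i\approx(T/m)e^{-d_i}$. Then $\nu^\star$ exceeds the uniform measure at $k$ by about $\exp(\frac12\sum_id_i)$. A tilt with $\lambda_i\approx(m/T)e^{v_i}$ exceeds it by about $\exp(\sum_iv_i)$, provided that $v\le d$. So each $d$ needs some $v\le d$ with half its coordinate sum. This amounts to covering a simplex by half-size copies, and the ratio of volumes is $2^{m-1}$.

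No choice of tilts improves the base.

**Proposition 3.1 (Optimality of the envelope).** *For every $\eta\in(0,1)$ there is $N_0$ such that the following holds for $T\ge N_0m$. If $G$ is a convex combination of $K$ linear tilts and $\nu^\star\le\Lambda G$, then*
$$K\ge(2-\eta)^{m-1}\,(16\Lambda T^2)^{-\eta}.$$

## 4 An exponential lower bound via sparse noisy equations

We now turn to arbitrary strategies. Here we need an average-case hardness assumption.

**Assumption 4.1 (Exponential hardness of sparse noisy equations).** For all constants $C\in\mathbb N$ and $\mu\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all primes $q\le n$. Let $A\in\{0,1\}^{Cn\times n}$ have independent rows, each uniform among vectors with three ones. Let $s\in\mathbb Z_q^n$ be uniform. Let $e$ have independent entries, each uniform in $\mathbb Z_q$ with probability $\mu$ and zero otherwise. Then no non-uniform algorithm with running time $2^{cn}$ distinguishes $(A,\,As+e\bmod q)$ from $(A,\text{uniform})$ with advantage $1/10$.

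For $q=2$ this is an exponential form of Alekhnovich's assumption [Ale03]. Applebaum, Damgård, Ishai, Nielsen and Zichron [ADI+17] conjecture exponential security of this kind for sparse matrices over general finite fields. We use only $C=100$ and $\mu=1/20000$.

**Theorem 4.1 (Near-minimax regret needs exponential time).** *Under Assumption 4.1, there are $c',C_0>0$ such that the following holds for all large $m$ and all $C_0m\le T\le m^2$. For every randomized strategy with running time at most $2^{c'm}$, there is a fixed market on which*
$$\mathrm{Reg}_T\ge1.03\,R^\star$$
*with probability at least $3/4$.*

The proof is in Appendix C. The market has one asset per equation and runs in two phases. The first phase reveals the right-hand sides. They look random, so the strategy pays about $\frac12\log(T/m)$ per asset, which is nearly the whole minimax budget. A comparator that knows $s$ explains a constant fraction of the equations without using their assets. The second phase charges the strategy a further $\frac14\log(T/m)$ for each of these assets.

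## 5 Conclusion

We studied minimax portfolio selection as a convex tilt of Cover's portfolio. Because regret tolerates a small amount of extra prior mass, an envelope need only be accurate in total mass. This removes the horizon from the exponential part of the running time.

Several questions remain. The base in Theorem 4.1 is close to $1$, and we have shown that base $2$ is optimal only for envelopes of linear tilts. The polynomial factors, inherited from volume computation, are large. Finally, Algorithm 1 matches the *wealth* of the minimax strategy but may play different portfolios. We do not know whether those portfolios themselves can be approximated in time $2^{O(m)}\mathrm{poly}(T)$.

## A Deferred preliminaries

**Theorem A.1 (Volumes and sampling, [DFK91, LV06]).** *Let $P\subset\mathbb R^d$ be a convex body given by a membership oracle, together with concentric balls of radii $r_1,r_2$ that lie inside $P$ and contain $P$, respectively. Its volume can be estimated within a factor $1\pm\zeta$ with probability $1-\delta$ in time $\mathrm{poly}(d,r_2/r_1,1/\zeta,\log(1/\delta))$. Its uniform distribution can be sampled within total variation distance $\zeta$ in time $\mathrm{poly}(d,r_2/r_1,\log(1/\zeta))$.*

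*Proof of Lemma 2.2.* Let $z_{s,i}:=e^{-\lambda_i}x_{s,i}$ for $s<t$, and $z_{s,i}:=e^{-\lambda_i}$ for $s\ge t$. Parametrize $\Delta_m$ by its first $m-1$ coordinates. Since $\int_{\Delta_m}\prod_iy_i^{k_i}\,dy=\prod_ik_i!/(T+m-1)!$,
$$
\varphi_\lambda(k(j))X_{t-1}(j)=\frac{(T+m-1)!}{T!}\prod_i\lambda_ie^{-\lambda_i/2}\int_{\Delta_m}\prod_{s=1}^Tz_{s,j_s}y_{j_s}\,dy .
$$
Rescale each $z_s$ to have largest entry $1$, which changes the prefactor by a known amount. Summing over $j$ shows that $V_{t-1}(\varphi_\lambda)$ is a known multiple of $\int_{\Delta_m}\prod_s\langle z_s,y\rangle\,dy$. This is the volume of the polytope
$$P:=\{(y,v)\in\Delta_m\times\mathbb R^T:\ 0\le v_s\le\langle z_s,y\rangle\text{ for all }s\}.$$
To sample $\pi_t^{\varphi_\lambda}$, draw $(y,v)$ uniformly from $P$, and then draw the $j_s$ independently with $\Pr[j_s=i]\propto z_{s,i}y_i$. The polytope lies in the unit cube and contains the ball of radius $1/(6m^2)$ around $y=\mathbf 1/m$, $v=\mathbf 1/(2m)$. Theorem A.1 now gives both claims. ∎

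**Lemma A.1 (Elementary estimates).** *Let $\mathcal Z:=\sum_{k\in\mathcal K}\prod_i\gamma(k_i)$.*

1. *The sequence $w$ is decreasing, and $w(l)\ge1/(e\sqrt l)$ for $l\ge1$.*
2. *For $l\ge0$, we have $w(l)\le\gamma(l)\le\sqrt2\,w(l)$ and $\gamma(l)\le(2l+1)^{-1/2}$.*
3. *We have $\frac1{4T}(3/2)^m\theta^{-m/2}\le\mathcal Z\le(3eT/m)^{m/2}$.*
4. *We have $R^\star\le\frac m2\log(3eT/m)+\log(e\sqrt T)$.*

*Proof.* We have $w(0)=1$, $w(1)=1/e$, and $w(l+1)/w(l)=(1+1/l)^l/e$ for $l\ge1$. Since $(1+1/l)^l\le e\le(1+1/l)^{l+1/2}$, the sequence $w(l)$ decreases and $\sqrt l\,w(l)$ increases. This gives part 1.

It also shows that $\gamma(l)/w(l)=w(l)/w(2l)$ lies in $[1,\sqrt2]$. Moreover, $\gamma(l)^2=\prod_{i\le l}\big(\frac{2i-1}{2i}\big)^2\le\prod_{i\le l}\frac{2i-1}{2i+1}=\frac1{2l+1}$. This gives part 2.

Let $r:=m/2$, so that $\theta=r/(T+r)$. Since $\sum_l\gamma(l)z^l=(1-z)^{-1/2}$, the number $\mathcal Z$ is the coefficient of $z^T$ in $(1-z)^{-r}$. Taking $z=1-\theta$ gives $\mathcal Z\le\theta^{-r}(1+r/T)^T\le(3eT/m)^r$. In the other direction, Stirling's bounds give
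$$
\mathcal Z=\frac{\Gamma(T+r)}{\Gamma(r)\,T!}\ge\theta^{-r}\Big(1+\frac rT\Big)^Te^{-1/6}\sqrt{\frac r{2\pi T(T+r)}}\ge\frac{\theta^{-r}(3/2)^m}{4T},
$$
where we used $T\ge2r\ge2$. Part 4 follows from $e^{R^\star}\le\mathcal Z/w(T)$. ∎

## B Proofs for Section 3

### B.1 Proofs of the main lemmas

*Proof of Lemma 3.1.* By Lemma A.1, both choices of $\nu$ satisfy
$$\nu(k)\le\frac{2^{m/2}\prod_i\gamma(k_i)}{\mathcal Z}\le\frac{\prod_i\bar k_i^{-1/2}}{\mathcal Z}\le4T\Big(\frac23\Big)^m\theta^{m/2}\prod_i\bar k_i^{-1/2}.$$
Since $\theta\sum_i\bar k_i=m/2$, we have $\prod_ih(\bar k_i)=(2/\sqrt{\pi e})^m\,\theta^{m/2}\prod_i\bar k_i^{-1/2}$. The claim follows because $\pi e<9$. ∎

*Proof of Lemma 3.2.* Write $\lambda=\theta(1+z)$. Then $z>0$ has density $\frac{\Gamma(\beta)}{\Gamma(\beta/2)^2}z^{\beta/2-1}(1+z)^{-\beta}$, so
$$
\mathbb E\big[(\lambda e^{-\lambda y})^\beta\big]=\frac{\Gamma(\beta)\,\theta^\beta e^{-\beta\theta y}}{\Gamma(\beta/2)^2}\int_0^\infty z^{\beta/2-1}e^{-\beta\theta yz}\,dz=\frac{\Gamma(\beta)}{\Gamma(\beta/2)}\Big(\frac\theta{\beta y}\Big)^{\beta/2}e^{-\beta\theta y}. \tag{2}
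$$
By the duplication formula, this equals $c_\beta h(y)^\beta$, where
$$f(\beta):=\log(2c_\beta)=\log\Gamma\Big(\frac{1+\beta}2\Big)-\frac\beta2\log\beta-\frac{1-\beta}2\log\pi .$$
We have $f(0+)=f(1)=0$. For $x>0$,
$$(\log\Gamma)''\big(x+\tfrac12\big)=\sum_{l\ge0}\frac1{(l+x+\frac12)^2}\le\sum_{l\ge0}\frac1{(l+x)(l+x+1)}=\frac1x.$$
Hence $f''(\beta)\le\frac14\cdot\frac2\beta-\frac1{2\beta}=0$. By concavity, $f\ge0$ on $(0,1]$. ∎

*Proof of Lemma 3.3.* Fix $k\in\mathcal K$ and put $y_i:=\theta\bar k_i$. Then $\sum_iy_i=m/2$ and $\sum_i1/y_i\le2m/\theta\le6T$. Writing $\lambda_i=\theta(1+z_i)$, define
$$L(\lambda):=\log\frac{\varphi_\lambda(k)}{\prod_ih(\bar k_i)}=\sum_i\Big[\frac12\log\frac{\pi y_i}4+\log(1+z_i)-y_iz_i\Big].$$
By Lemma 3.2, $dP_\beta:=c_\beta^{-m}e^{\beta L}\,dQ_\beta^{\otimes m}$ is a probability measure. The integrand in (2) shows that, under $P_\beta$, the variables $\xi_i:=\beta y_iz_i$ are independent with law $\mathrm{Gamma}(\beta/2,1)$. In these variables,
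$$\beta L=\sum_i\Big[\frac\beta2\log\frac{\pi y_i}4+\beta\log\Big(1+\frac{\xi_i}{\beta y_i}\Big)-\xi_i\Big]. \tag{3}$$

**The variance.** The middle term in (3) is a $\beta$-Lipschitz function of $\log\xi_i$. Its variance is therefore at most
$$\beta^2\,\mathrm{Var}(\log\xi_i)=\beta^2\sum_{l\ge0}(l+\beta/2)^{-2}\le4+\pi^2/6.$$
Also $\mathrm{Var}(\xi_i)\le1/2$. Hence $\mathrm{Var}_{P_\beta}(\beta L)\le m\big(\sqrt{4+\pi^2/6}+\sqrt{1/2}\big)^2\le10m$.

**The mean.** We claim that $F(\beta):=\mathbb E_{P_\beta}[\beta L]$ is $J$-Lipschitz, with $F(0+)=0$. The identity $\log(1+x)=\int_0^\infty(1-e^{-ux})e^{-u}\frac{du}u$ shows that the middle term in (3) has mean
$$\int_0^\infty\beta\,(1-e^{-E})\,e^{-u}\frac{du}u,\qquad E:=\frac\beta2\log\Big(1+\frac u{\beta y_i}\Big).$$
Here $0\le E\le u/(2y_i)$, so this mean tends to zero with $\beta$. Moreover $0\le\beta\,\partial_\beta E\le E$, which gives
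$$0\le\partial_\beta\big[\beta(1-e^{-E})\big]\le2E\le u/y_i.$$
Thus the mean of the middle term is $(1/y_i)$-Lipschitz in $\beta$. Using $\mathbb E\xi_i=\beta/2$ and $|\log x|\le x+1/x$ for the other terms, the Lipschitz constant of $F$ is at most
$$\frac12\Big(\frac{\pi m}8+\frac{24T}\pi\Big)+6T+\frac m2\le11T=J.$$

**Choosing the exponent.** Let $\beta$ be the first grid point with $F(\beta)\ge5\sqrt m$, or let $\beta=1$ if there is none. In both cases $F(\beta)\le5\sqrt m+1$. Define
$$\mathcal A:=\{\lambda:|\beta L(\lambda)-F(\beta)|\le5\sqrt m\},\qquad \ell:=\min\{0,F(\beta)-5\sqrt m\}.$$
On $\mathcal A$ we have $L\ge\ell$: in the first case $\beta L\ge0$, and in the second $\beta=1$. Chebyshev's inequality gives $P_\beta(\mathcal A)\ge1/2$. Therefore
$$e^\ell\,Q_\beta^{\otimes m}(\mathcal A)=e^\ell c_\beta^m\,\mathbb E_{P_\beta}\big[e^{-\beta L}\mathbf 1_{\mathcal A}\big]\ge2^{-m-1}e^{\ell-F(\beta)-5\sqrt m}\ge\alpha .$$
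Since $\ell\le0$, we also have $Q_\beta^{\otimes m}(\mathcal A)\ge\alpha$.

**The union bound.** By a Chernoff bound, at least $K_0Q_\beta^{\otimes m}(\mathcal A)/2$ of the draws for this $\beta$ fall in $\mathcal A$, except with probability $e^{-K_0\alpha/8}\le\delta/(3|\mathcal K|)$. By Lemma 3.1, each such draw has $\rho_a(k)\ge e^\ell/(4T)$. Hence $\bar\rho(k)\ge\alpha/(8TJ)=1/\Lambda$. A union bound over $k$ completes the proof. ∎

*Proof of Lemma 3.4.* First suppose that the tilts are sampled exactly and that there is no cost limit. If probing takes place, the expected number of probes is
$$\bar D(k)=\frac{1-(1-\bar\rho(k))^H}{\bar\rho(k)}\in\Big[\frac{1-\zeta}{\bar\rho(k)},\frac1{\bar\rho(k)}\Big],$$
by (1) and the choice of $H$. Note that $\varphi_a\min\{1,\nu/\varphi_a\}=\nu\rho_a$. So the probability that a trial produces and accepts $j$, with $k=k(j)$, is proportional to
$$X_{t-1}(j)\cdot\frac1K\sum_a\frac{\hat Z_a}{Z_a}\Big(\epsilon\,\varphi_a(k)+\nu(k)\rho_a(k)\bar D(k)\Big).$$
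This equals $X_{t-1}(j)\tilde\nu(k)$ times a factor in $[(1-\zeta)^2,1+\zeta]$. The law of the accepted sequence is therefore pointwise at least $(1-3\zeta)\pi_t^{\tilde\nu}$, and hence within distance $3\zeta$ of $\pi_t^{\tilde\nu}$.

Now impose the cost limit. A trial of cost $1+D$ accepts with probability at least $\epsilon(1+D)/(1+H)$. Condition on all randomness other than the acceptance coins. Trials of total cost at least $B$ then all reject with probability at most $e^{-\epsilon B/(1+H)}\le\zeta$.

Finally, there are at most $B$ trials, so the errors of the tilt sampler add at most $\zeta$. ∎

### B.2 Proof of Theorem 3.1

With probability at least $1-2\delta/3$, (1) holds and all normalizer estimates are accurate. Let $\tilde p_t$ be the portfolio of the strategy of $\tilde\nu$.

Condition on the history and on accurate estimates in round $t$. The $n$ calls to Draw are then independent. By Lemma 3.4 and Hoeffding's inequality, $\hat p_t(i)\ge\tilde p_t(i)-6\zeta$ except with probability $e^{-2n\zeta^2}\le\delta/(3mT)$.

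Thus, with probability at least $1-\delta$, we have $p_t\ge\tilde p_t/(1+\epsilon/T)$ coordinatewise in every round. Returns are nonnegative, so
$$S_t\ge e^{-\epsilon}\,\frac{V_t(\tilde\nu)}{V_0(\tilde\nu)}\ge e^{-\epsilon}\,\frac{V_t(\nu)}{1+\epsilon}\ge e^{-2\epsilon}V_t(\nu).$$
The regret bound follows from Lemma 2.1.

Each round uses $K$ normalizer estimates and at most $n(B+H)$ trials and probes. The index $a$ is drawn by binary search in precomputed partial sums. The normalizing constant of $\nu$ is computed once, by $m$ convolutions. By Lemma 2.2, each estimate, trial and probe takes time $\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$. Since $\log|\mathcal K|\le m\log(T+1)$, each of $K$, $H$ and $B$ is at most $2^{m+O(\sqrt m)}\mathrm{poly}(T,1/\epsilon,\log(1/\delta))$. ∎

### B.3 Proof of Proposition 3.1

Let $N:=\lfloor T/m\rfloor+1$. We test the envelope on the counts with $k_1,\dots,k_{m-1}<N$, where $k_m$ takes the remainder. Fix $\beta\in(0,\eta]$ and define weights $\omega_l:=\int_l^{l+1}\beta x^{\beta-1}dx$.

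**One tilt.** A linear tilt $g$ is proportional to $\prod_iu_i^{k_i}$ for some $u\in(0,1]^m$ with largest entry $1$. Let $\sigma_i:=\sum_{l<N}u_i^l\in[1,N]$. Letting a coordinate with $u_i=1$ take the remainder shows that $\sum_{k\in\mathcal K}\prod_iu_i^{k_i}\ge\frac1N\prod_i\sigma_i$. Hence
$$g(k)\le N\prod_{i<m}u_i^{k_i}/\sigma_i.$$

We claim that $u_i^l\le e^{1-l/(2\sigma_i)}$ for $l<N$. This is immediate if $\sigma_i\ge N/2$. Otherwise $u_i^N\le\sigma_i/N<1/2$, so $1-u_i=(1-u_i^N)/\sigma_i\ge1/(2\sigma_i)$, and the claim follows. Consequently,
$$\sum_{l<N}\omega_l\Big(\frac{u_i^l}{\sigma_i}\Big)^\beta\le\int_0^\infty\beta x^{\beta-1}\Big(\frac{e^{3/2-x/(2\sigma_i)}}{\sigma_i}\Big)^\beta dx=\Gamma(1+\beta)\Big(\frac{2e^{3/2}}\beta\Big)^\beta=:A_\beta .$$
Note that $A_\beta\to1$ as $\beta\to0$.

**The target.** Lemma A.1 and $e\sqrt{3e}<8$ give
$$\nu^\star(k)\ge\frac{\prod_iw(k_i)}{\mathcal Z}\ge\frac{8^{-m}}{T+1}\prod_{i<m}\big(N(k_i+1)\big)^{-1/2}.$$
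Moreover,
$$\sum_{l<N}\omega_l\big(N(l+1)\big)^{-\beta/2}\ge\int_0^1\beta x^{\beta-1}(x+1/N)^{-\beta/2}dx=:B_{\beta,N},$$
and $B_{\beta,N}\to2$ as $N\to\infty$.

**Comparison.** If $g_1,\dots,g_K$ are the components of $G$, then $(\nu^\star)^\beta\le\Lambda^\beta\sum_ag_a^\beta$. Multiply by $\prod_{i<m}\omega_{k_i}$ and sum over the test counts. This gives
$$K\ge\Big(\frac{B_{\beta,N}}{8^\beta A_\beta}\Big)^{m-1}\big(8\Lambda N(T+1)\big)^{-\beta}.$$
Choose $\beta$ small and then $N_0$ large, so that the ratio is at least $2-\eta$. The claim follows because $1\le8\Lambda N(T+1)\le16\Lambda T^2$. ∎

## C Proofs for Section 4

Both phases of the hard market have the following form. Let $x^{(0)},\dots,x^{(r)}$ be return vectors with $\sum_ix^{(i)}=\mathbf 1$. A *phase of length $\tau$ with counts $k_1,\dots,k_r$* presents each $x^{(i)}$ exactly $k_i$ times, in uniformly random order, where $k_0:=\tau-\sum_{i\ge1}k_i$. Write $\binom\tau k$ for the number of orders.

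**Lemma C.1 (Wealth in one phase).** *Let $I\subseteq\{1,\dots,N\}$, with $rN<\tau$.*

1. *Suppose that $k_1,\dots,k_r$ are independent and uniform in $I$. Then the factor $S$ gained by any strategy during the phase satisfies $\Pr\big[\binom\tau kS>20|I|^{-r}\big]\le1/20$.*
2. *Suppose that $k_1,\dots,k_r\in I$, and that $b\in\Delta_m$ has $\kappa_i:=\tau\langle b,x^{(i)}\rangle>0$ for all $i$. Then the factor $W$ gained by $b$ satisfies*
$$\binom\tau kW\ge(e\sqrt N)^{-r}\exp\Big(-\sum_{i=0}^r\frac{(k_i-\kappa_i)^2}{\kappa_i}\Big).$$

*Proof.* Fix the strategy's randomness. Since $\sum_i\langle p,x^{(i)}\rangle=1$ for every portfolio $p$, the values of $S$ over all $(r+1)^\tau$ outcome sequences sum to one. Each sequence that can occur has probability $|I|^{-r}/\binom\tau k$. Hence $\mathbb E\big[|I|^r\binom\tau kS\big]\le1$, and Markov's inequality gives part 1.

For part 2, we have the identity
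$$\binom\tau kW=\frac{\prod_{i=0}^rw(k_i)}{w(\tau)}\exp\Big(-\sum_{i=0}^rk_i\log\frac{k_i}{\kappa_i}\Big).$$
Lemma A.1 gives $w(k_0)\ge w(\tau)$, and $w(k_i)\ge1/(e\sqrt N)$ for $i\ge1$. Finally, $\log x\le x-1$ and $\sum_ik_i=\sum_i\kappa_i$ bound the sum in the exponent by $\sum_i(k_i-\kappa_i)^2/\kappa_i$. ∎

*Proof of Theorem 4.1.* Set $n:=\lfloor(m-1)/102\rfloor$, $M:=100n$, $\mu:=1/20000$ and $\tau:=\lfloor T/2\rfloor$. Let $q$ be the largest prime with $8Mq^2\le\tau$. Bertrand's postulate gives $q^2\ge T/(96m)$. For large $C_0$ and $m$, we have $21\le q\le n$.

Draw $A,s,e$ as in Assumption 4.1, and let $y:=As+e\bmod q$. We represent the entries of $s$ and $y$ in $\{0,\dots,q-1\}$, and from now on compute $As$ over the integers.

Split the $M$ rows into $n$ groups of $100$. Call a group *clean* if $e$ vanishes on it. Let $U$ be the set of rows $i$ in clean groups with $(As)_i\ge2q$.

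**The size of $U$.** Given $A$, each event $(As)_i\ge2q$ has probability $\binom q3/q^3\ge1/7$. Two such events are independent unless their rows share a variable, which happens with probability at most $9/n$. By Chebyshev's inequality, with probability $1-o(1)$ at least $(1/7-o(1))M$ of these events occur.

Also with probability $1-o(1)$, the vector $e$ has at most $2\mu M$ nonzero entries, so at most $M/100$ rows lie outside clean groups. Hence $|U|\ge M/8$ with probability $1-o(1)$.

**The market.** There is one asset for each row, each group and each variable. The remaining assets, of which there is at least one, are called cash. Let $d_l$ be the number of ones in column $l$ of $A$. There are two phases of length $\tau$. In each of them, $x^{(0)}$ is $\mathbf 1$ minus the sum of the other return vectors.

- *Phase 1.* For $i\in[M]$, the vector $x^{(i)}$ equals $1$ on row asset $i$, equals $1/100$ on the asset of its group, equals $1/d_l$ on each variable asset $l$ with $A_{il}=1$, and vanishes elsewhere. The counts are $k_i:=q(y_i+3q)+u_i$, with $u_i$ independent and uniform in $\{0,\dots,q-1\}$.
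- *Phase 2.* For $i\in U$, the vector $x^{(i)}$ is the indicator of row asset $i$. The counts $k_i'$ are fresh, independent and uniform in $\{1,\dots,q\}$.

If $T$ is odd, add one round with return vector $\mathbf 1$.

**The strategy's wealth.** Let $S^{(1)}$ and $S^{(2)}$ be the strategy's gains in the two phases. Phase 1 can be generated from $(A,y)$ alone. So we can simulate the strategy and test whether $\binom\tau kS^{(1)}>20q^{-2M}$, in time $2^{O(c'm)}\mathrm{poly}(m)$.

If $y$ were uniform, the $k_i$ would be independent and uniform in $\{3q^2,\dots,4q^2-1\}$. By Lemma C.1, the test would then pass with probability at most $1/20$. For small $c'$, Assumption 4.1 implies that on our market it passes with probability at most $3/20$.

Lemma C.1 applies directly to Phase 2, conditionally on $(A,s,e)$ and on Phase 1. Thus, with probability at least $4/5-o(1)\ge3/4$,
$$\binom\tau kS^{(1)}\le20q^{-2M},\qquad\binom\tau{k'}S^{(2)}\le20q^{-|U|},\qquad|U|\ge M/8. \tag{4}$$

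**The comparator's wealth.** Let $r_i:=y_i+2q-(As)_i$. Then $r_i>-q$ always, $r_i\in\{0,q,2q\}$ in clean groups, and $r_i=0$ on $U$. Put $k_i':=0$ for rows outside $U$. Define the vector $\tau b$ as follows.

| Asset | Holding |
|---|---|
| variable $l$ | $q\,s_l\,d_l$ |
| clean group | $100q^2$ |
| other group | $0$ |
| row $i$ in a clean group | $q\,r_i+k_i'$ |
| any other row $i$ | $q(r_i+q)$ |

All holdings are nonnegative. In Phase 1, for every $i\in[M]$,
$$\kappa_i=\tau\langle b,x^{(i)}\rangle=q(y_i+3q)+k_i'\in[3q^2,4q^2].$$
The holdings sum to $\sum_{i\ge1}\kappa_i\le4Mq^2\le\tau/2$. We put the remainder in cash, so that $b\in\Delta_m$.

We have $|k_i-\kappa_i|\le q$ for $i\ge1$. It follows that $|k_0-\kappa_0|\le Mq$, while $\kappa_0\ge4Mq^2$. Hence $\sum_{i\ge0}(k_i-\kappa_i)^2/\kappa_i\le M/3+M/4\le M$. In Phase 2, the numbers $\tau\langle b,x^{(i)}\rangle$ equal the counts exactly. By Lemma C.1, the comparator's gains satisfy
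$$\binom\tau kW^{(1)}\ge(2eq)^{-M}e^{-M},\qquad\binom\tau{k'}W^{(2)}\ge(e\sqrt q)^{-|U|}. \tag{5}$$

**The regret.** Combining (4) and (5),
$$\mathrm{Reg}_T\ge M(\log q-3)+|U|\big(\tfrac12\log q-1\big)-6\ge\tfrac{17}{16}M\log q-4M-6 .$$
For large $m$ we have $M\ge0.98m$, so $\mathrm{Reg}_T\ge0.52\,m\log(T/m)-O(m)$. Lemma A.1 gives $R^\star\le0.5\,m\log(T/m)+O(m)$ for $T\le m^2$. For $C_0$ large enough, we conclude that $\mathrm{Reg}_T\ge1.03R^\star$ with probability at least $3/4$.

The market is drawn independently of the strategy's randomness, so by averaging some fixed market has the same property. ∎
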